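# On the logarithmic cost of pointwise adaptation in a shifted curves model

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the estimation, at a point, of the mean pattern of $n$ randomly shifted curves observed in white noise of fixed, known level. The shift density is known and its Fourier coefficients are of order $|\ell|^{-\delta}$, with $\delta>1$. Over a Besov ball $B^s_{p,r}$ with $\nu=s-1/p>0$, the minimax rate is that of Gaussian deconvolution, and estimators computed from the mean curve pay Lepski's logarithmic factor for adaptation. We show that a block thresholding rule based on second or fourth moments of the individual curves can remove this factor. A single estimator attains the minimax rate for all $\nu<\delta-1$ if $p\le2$, and for all $\nu<(\delta-2)/3$ if $2<p\le4$. Both limits are sharp. For $p>4$, which includes Hölder balls, the same holds for all $\nu<(2\delta-5)/6$. If $p>2$ and $(\delta-2)/3\le\nu<\delta-1$, adaptation between such a ball and a smoother one is free exactly when their smoothness indices differ by more than $(1/2-1/p)(2\nu+1)/(2\delta-1)$. When $p>4$ and $\delta>2$, an interval of values of $\nu$ of length at most $1/6$ is left undecided.

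**Keywords** Shifted curves · Pointwise risk · Cost of adaptation · Block thresholding · Method of moments

## 1 Introduction

### 1.1 Model and motivation

The data are $n$ curves satisfying
$$dY_m(t)=f(t-\tau_m)\,dt+\epsilon\,dW_m(t),\qquad t\in[0,1],\quad m\in\{1,\dots,n\}.\tag{1}$$
The pattern $f$ is real, one-periodic and unknown, and the noise level $\epsilon>0$ is fixed and known. The Brownian motions $W_m$ and the shifts $\tau_m$ are all independent. The shifts have a known density $g$ on the circle, whose Fourier coefficients decay like $|\ell|^{-\delta}$ with $\delta>1$. We wish to estimate $f(t_0)$ at a given point $t_0$.

The mean curve $\bar Y=n^{-1}\sum_mY_m$ is a noisy observation of $f*g$. Bigot and Gadat (2010) used this fact to construct a hard thresholding estimator. Under the integrated risk it attains the deconvolution rate up to a logarithm over a range of Besov balls, and they proved a lower bound of that order for $s>2\delta+1$. Oracle inequalities for the same risk are given by Bigot et al. (2010). Chesneau and Fadili (2009) then removed the logarithm from the upper bound for $p\ge2$ by means of a block thresholding estimator, BlockJS.

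The blocks of BlockJS have length $\log n$. In regression, Cai (2002) singled out this length because it also gives the best adaptive rate at a point. That rate contains a logarithm of another kind: in Gaussian white noise, no estimator is rate optimal at a point over two Hölder balls of different smoothness (Lepski 1990; Brown and Low 1996). The same loss occurs for nested symmetric classes with different polynomial rates (Efromovich and Low 1994; Cai and Low 2005), and in ordinary smooth deconvolution (Goldenshluger 1999; Butucea and Comte 2009). Known exceptions involve shape constraints (Kang and Low 2002) or rates that are not polynomial.

BlockJS selects a block according to the *energy of the mean curve*. In model (1) one can also compute the *mean of the energies* of the curves, which the shifts damp much less. Such quantities appear in Section 5.2 of Chesneau and Fadili (2009), where they serve only to calibrate a threshold. This suggests a question: is Lepski's logarithm a feature of model (1), or a consequence of averaging the curves first?

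### 1.2 Contribution

Put $\nu=s-1/p$ and
$$\nu_2=\delta-1,\qquad\nu_4=\frac{\delta-2}{3},\qquad\nu_\infty=\frac{2\delta-5}{6},\qquad\kappa(\nu)=\frac{2\nu+1}{2\delta-1}.$$
We prove that the pointwise minimax rate over $B^s_{p,r}(M)$ is the deconvolution rate for every $\nu>0$. So the individual curves do not improve the rate when the smoothness is known. They do help in adapting to it.

Consider two balls with the same $p,r,M$ and with indices $0<\nu<\nu'$. Adaptation is called *free* if one estimator attains the minimax rate over both. The answer involves the condition
$$\nu'-\nu>(1/2-1/p)\,\kappa(\nu),\tag{2}$$
and is as follows.

| | $\nu<\nu_4$ | $\nu_4\le\nu<\nu_2$ | $\nu\ge\nu_2$ |
|---|---|---|---|
| $p\le2$ | free | free | not free |
| $2<p\le4$ | free | free if and only if (2) | not free |
| $p>4$ | free if $\nu<\nu_\infty$ or (2) | free if and only if (2) | not free |

Where adaptation is not free, its cost is exactly Lepski's factor. The table is complete when $p\le4$ or $\delta\le2$. We do not settle the case where $p>4$, $\nu_\infty\le\nu<\nu_4$ and (2) fails. We also construct estimators that are rate optimal over whole intervals of values of $\nu$, and we show that estimators computed from $\bar Y$ always pay the logarithm.

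The middle column has no counterpart in white noise: two balls can be handled at no cost only if they are far enough apart. Note also that the roles of $p<2$ and $p>2$ are opposite to those in the upper bound of Chesneau and Fadili (2009).

Higher moments are a standard tool in multi-reference alignment, a finite-dimensional relative of (1); see Abbe et al. (2019) and Bandeira et al. (2020). Our Lemma 5 is a variant of a moment comparison in the latter paper. Al-Ghattas et al. (2025) use second moments in a functional model, for signals whose Fourier transform has a prescribed decay. The use of Hermite polynomials to estimate even norms comes from Lepski et al. (1999), and our lower bounds end with the argument of Brown and Low (1996). To our knowledge, pointwise adaptation in model (1) has not been studied before.

### 1.3 Paper organization

Section 2 introduces the function classes. Section 3 states the assumption on $g$ and defines the moment statistics. The estimator is built in Section 4. Section 5 contains the results and Section 6 their proofs.

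## 2 Dyadic decomposition and Besov balls

### 2.1 Band-limited decomposition

Write $e(t)=e^{2i\pi t}$ and $\theta_\ell=\int_0^1f(t)e(-\ell t)\,dt$. Fix a smooth function $\varphi$ with values in $[0,1]$ and support in $[1/2,2]$, such that $\sum_{j\ge0}\varphi(2^{-j}x)=1$ for $x\ge1$. Then
$$f=\theta_0+2\,\mathrm{Re}\sum_{j\ge0}f_j,\qquad f_j(t)=\sum_{\ell\in I_j}\varphi(2^{-j}\ell)\,\theta_\ell\,e(\ell t),$$
where $I_j$ is the set of integers in $(2^{j-1},2^{j+1})$. When a level $j$ is fixed we write $N=2^j$, so that $|I_j|\le2N$.

We localize in time with the Fejér kernel
$$\chi_Q(t)=\frac1Q\sum_{|k|<Q}\Big(1-\frac{|k|}Q\Big)e(kt),$$
which satisfies $0\le\chi_Q\le\chi_Q(0)=1$ and $\int_0^1\chi_Q=1/Q$. If $P$ is a nonnegative trigonometric polynomial of degree less than $D$, each of its coefficients is at most $\int_0^1P$ in modulus. Hence
$$\|P\|_\infty\le2D\int_0^1P.\tag{3}$$

### 2.2 Besov balls

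Fix $p,r\in[1,\infty]$ and $M>0$. For $\nu>0$ and $s=\nu+1/p$, let $\mathcal B(\nu)=B^s_{p,r}(M)$ be the set of real functions such that
$$|\theta_0|+\big\|(2^{js}\|f_j\|_p)_{j\ge0}\big\|_{\ell^r}\le M.$$
This norm is equivalent to the one defined by periodized Meyer wavelets (Meyer 1992). By Nikolskii's inequality, every $f\in\mathcal B(\nu)$ satisfies
$$\|f_j\|_q\le C2^{-j(\nu+1/q)},\qquad p\le q\le\infty.\tag{4}$$

## 3 Preliminaries

### 3.1 Assumption on the density $g$

Let $\gamma_\ell=\mathbb E\,e(-\ell\tau_1)$. Throughout the paper we assume that, for some $\delta>1$ and $0<c_g\le C_g$,
$$c_g(1+|\ell|)^{-\delta}\le|\gamma_\ell|\le C_g(1+|\ell|)^{-\delta},\qquad\ell\in\mathbb Z.\tag{$\mathrm A_g$}$$
This is the assumption of Chesneau and Fadili (2009). The periodized Laplace density satisfies it with $\delta=2$.

### 3.2 Unbiased estimation of Fourier coefficients and their products

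We observe
$$c_{m,\ell}=\int_0^1e(-\ell t)\,dY_m(t)=\theta_\ell\,e(-\ell\tau_m)+\epsilon z_{m,\ell},$$
where the $z_{m,\ell}$ with $\ell\ge1$ are independent standard complex Gaussian variables. Put $n_1=\lfloor n/2\rfloor$. The last $n-n_1$ curves give the unbiased estimators
$$\hat\theta_\ell=\frac1{(n-n_1)\gamma_\ell}\sum_{m>n_1}c_{m,\ell},\qquad\hat f_{j,\Lambda}(t)=\sum_{\ell\in\Lambda}\varphi(2^{-j}\ell)\,\hat\theta_\ell\,e(\ell t),\quad\Lambda\subset I_j.$$
We write $\hat f_j$ when $\Lambda=I_j$. Its standard deviation is of order
$$\sigma_j=2^{j(\delta+1/2)}n^{-1/2}.$$

The first $n_1$ curves are used to estimate products. Let $q\in\{2,4\}$ and $\boldsymbol\ell\in I_j^q$. Put
$$\theta^{\boldsymbol\ell}=\theta_{\ell_1}\bar\theta_{\ell_2}\cdots\theta_{\ell_{q-1}}\bar\theta_{\ell_q},\qquad\langle\boldsymbol\ell\rangle=\ell_1-\ell_2+\dots+\ell_{q-1}-\ell_q.$$
Let $H_{\boldsymbol\ell}(c)$ be the Wick (Hermite) version of the monomial $c^{\boldsymbol\ell}$. It is the sum, over all choices of zero or more disjoint pairs of factors $c_k,\bar c_{k'}$, of the expression obtained by replacing each chosen pair by $-\epsilon^2\mathbf 1\{k=k'\}$. For instance, $H_{(k,k')}(c)=c_k\bar c_{k'}-\epsilon^2\mathbf 1\{k=k'\}$.

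Given $\tau_m$, the mean of $H_{\boldsymbol\ell}(c_m)$ is $\theta^{\boldsymbol\ell}e(-\langle\boldsymbol\ell\rangle\tau_m)$. So any polynomial $\Pi=\sum_{\boldsymbol\ell}A_{\boldsymbol\ell}\theta^{\boldsymbol\ell}$ has the unbiased estimator
$$\hat\Pi=\frac1{n_1}\sum_{m\le n_1}\sum_{\boldsymbol\ell}\frac{A_{\boldsymbol\ell}}{\gamma_{\langle\boldsymbol\ell\rangle}}H_{\boldsymbol\ell}(c_m).\tag{5}$$
The division is by $\gamma_{\langle\boldsymbol\ell\rangle}$. It costs little when $\langle\boldsymbol\ell\rangle$ is small, however large the frequencies $\ell_i$ are.

## 4 The estimator

Put $j(\nu)=\lfloor(\log_2n)/(2\nu+2\delta+1)\rfloor$. At each level $j\le j(0)$, one of the following rules produces an estimate $\hat f_j^*(t)$ of $f_j(t)$.

*Hard thresholding.* Take $\hat f_j^*(t)=\hat f_j(t)\mathbf 1\{|\hat f_j(t)|>\lambda\sigma_j\sqrt{\log n}\}$, where $\lambda$ is a large enough constant depending only on $g$ and $\epsilon$.

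*Rule $q$, for $q\in\{2,4\}$.* The level is *admissible* if $N^{2q\delta-1}\ge n^{q-1}(\log n)^2$. Put
$$Q=\Big\lfloor\Big(\frac{N^{2q\delta-1}}{n^{q-1}(\log n)^2}\Big)^{1/(2\delta-1)}\Big\rfloor,\qquad L_j=\frac NQ.$$
Then $1\le Q\le N$, because $N^{2\delta+1}\le n$. The quantity
$$\mathcal E_j(t)=\frac N{\sigma_j^q}\int_0^1\chi_Q(x-t)\,|f_j(x)|^q\,dx$$
plays the role of the normalized energy of a block of $L_j$ wavelet coefficients around $t$. It is a polynomial of the form considered in Section 3.2. Estimate it by (5), and take
$$\hat f_j^*(t)=\hat f_j(t)\,\mathbf 1\{\hat{\mathcal E}_j(t)\ge1\}.$$

*Rule $\infty$.* The level is *admissible* if $N^{8\delta-2}\ge n^3(\log n)^{14}$. Let $y_\ell=N\varphi(\ell/N)\theta_\ell/\sigma_j$ for $\ell\in I_j$, and $y_\ell=0$ otherwise. Use (5) to estimate
$$V_\ell=|y_\ell|^2,\qquad G_{\ell\ell'}=N^{-2}\sum_k\bar y_\ell\,y_{\ell'}\,y_{k+\ell-\ell'}\,\bar y_k,\qquad\ell,\ell'\in I_j.$$
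With $\zeta=(\log n)^{-2}$, define
$$\Lambda=\{\ell\in I_j:\hat V_\ell\ge\zeta^2\},\qquad\alpha=\frac{|\Lambda|}N,\qquad\hat\Phi=\Big\|\big(\hat G_{\ell\ell'}(\hat V_\ell\hat V_{\ell'})^{-1/2}\big)_{\ell,\ell'\in\Lambda}\Big\|_{\mathrm{op}}.$$
Take
$$\hat f_j^*(t)=\begin{cases}\hat f_{j,\Lambda}(t)\,\mathbf 1\{\hat\Phi\ge2\alpha\},&\text{if }\alpha>\zeta,\\ \hat f_{j,\Lambda}(t)\,\mathbf 1\{|\hat f_{j,\Lambda}(t)|>\sigma_j\},&\text{if }\alpha\le\zeta.\end{cases}$$

For $q\in\{2,4,\infty\}$, let $J^{(q)}$ be the smallest integer $j$ that satisfies the admissibility inequality. In all three cases,
$$2^{J^{(q)}}\le n^{1/(2\nu_q+2\delta+1)}(\log n)^C.\tag{6}$$

Given $q$ and integers $J_0,J_2\le j(0)$ and $J_1\ge J^{(q)}$, the estimator is
$$\hat f(t)=\hat\theta_0+2\,\mathrm{Re}\sum_{j=0}^{J_2}\hat f_j^*(t).\tag{7}$$
For $j\le J_0$ we take $\hat f_j^*=\hat f_j$. For $j>J_0$ we use hard thresholding if $j<J_1$, and rule $q$ if $j\ge J_1$.

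We denote by $\hat f^{(q)}$ the estimator with $J_0=\lceil\log_2\log n\rceil$, $J_1=J^{(q)}$ and $J_2=j(0)$. It depends only on $q$, $n$, $\epsilon$ and $g$.

## 5 Main results

### 5.1 Minimax and adaptive theorems

Put
$$R(\hat f,\nu)=\sup_{f\in\mathcal B(\nu)}\mathbb E\big(\hat f(t_0)-f(t_0)\big)^2,$$
$$\psi_n(\nu)=n^{-2\nu/(2\nu+2\delta+1)},\qquad\psi_n^*(\nu)=(\log n/n)^{2\nu/(2\nu+2\delta+1)}.$$
All statements concern model (1) under $(\mathrm A_g)$ and hold for $n$ large enough. The constants $c,C>0$ may depend on the parameters of the statement, but not on $n$, $j$, $t_0$ or $f$.

**Theorem 1** *For every $\nu>0$, we have $c\,\psi_n(\nu)\le\inf_{\hat f}R(\hat f,\nu)\le C\psi_n(\nu)$.*

**Theorem 2** *Let $q\in\{2,4,\infty\}$, $p\le q$ and $\nu>0$. Then*
$$R(\hat f^{(q)},\nu)\le\begin{cases}C\psi_n(\nu),&\text{when }\nu<\nu_q,\\ C\psi_n^*(\nu),&\text{when }\nu\ge\nu_q.\end{cases}$$

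**Theorem 3** *Let $0<\nu<\nu'$. There is an estimator with $R(\hat f,\nu')\le C\psi_n(\nu')$ and $R(\hat f,\nu)\le C\psi_n^*(\nu)$. The second bound can be replaced by $C\psi_n(\nu)$ in each of the following cases:*

(i) *$p\le q$ and $\nu<\nu_q$ for some $q\in\{2,4,\infty\}$;*

(ii) *$p>2$, $\nu<\nu_2$ and (2) holds.*

**Theorem 4** *Let $0<\nu<\nu'$ and $\eta>0$. Suppose that one of the following conditions holds:*

(a) *$\nu\ge\nu_2$;*

(b) *$p>2$, $\nu_4\le\nu<\nu_2$ and (2) fails;*

(c) *$\hat f$ is a function of the mean curve $\bar Y$.*

*Then $R(\hat f,\nu')\le n^{-\eta}\psi_n(\nu)$ implies $R(\hat f,\nu)\ge c\,\psi_n^*(\nu)$.*

The hypothesis on $R(\hat f,\nu')$ holds, for small $\eta$, whenever $\hat f$ attains $\psi_n(\nu')$ up to logarithmic factors. Theorems 3 and 4 therefore give the table of Section 1.2. Case (c) applies to BlockJS, whatever its block length and deterministic threshold.

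Applying Theorem 4 with $\nu'$ close to $\nu$, and using Theorem 2, we obtain the following.

**Corollary 1** *Let $\nu_0>0$. If $p\le2$, an estimator attaining $\psi_n(\nu)$ for every $\nu\in(0,\nu_0)$ exists if and only if $\nu_0\le\delta-1$. If $2<p\le4$, one exists if and only if $\nu_0\le(\delta-2)/3$. If $p>4$, one exists if $\nu_0\le(2\delta-5)/6$, and none exists if $\nu_0>(\delta-2)/3$.*

For example, take Laplace shifts. One estimator is then rate optimal at a point over all Sobolev balls with $1/2<s<3/2$. For two Hölder–Zygmund balls with $0<s<s'$, adaptation is free if and only if $s<1$ and $s'>(8s+1)/6$.

The theorems rest on two propositions. The first bounds the error $\Delta_j=(\mathbb E|\hat f_j^*(t_0)-f_j(t_0)|^2)^{1/2}$ at a single level.

**Proposition 1** *Let $f\in\mathcal B(\nu)$ and $j\le j(0)$. If $\hat f_j^*=\hat f_j$, then $\Delta_j\le C\sigma_j$. If $2^j\ge\log n$, the following bounds hold.*

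(i) *For hard thresholding, $\Delta_j\le C\min(\sigma_j\sqrt{\log n},2^{-j\nu})+C/n$.*

(ii) *For rule $q\in\{2,4,\infty\}$ at an admissible level, with $p\le q$,*
$$\Delta_j\le C\min(\sigma_j,2^{-j\nu})+C/n.$$

(iii) *For rule $2$ at an admissible level, with $p>2$,*
$$\Delta_j\le C\min(\sigma_j,2^{-j\nu})+C\sigma_j\mathbf 1\{\sigma_j\le C2^{-j\nu}L_j^{1/2-1/p}\}+C/n.$$

The second provides patterns that are hard to tell apart.

**Proposition 2** *Let $\nu>0$. There are constants $a_0,C_1>0$ with the following property. For every large enough power of two $N$, there are functions $u\in\mathcal B(\nu)$ and $v$ such that*
$$|u(0)-v(0)|\ge a_0N^{-\nu}/2,\qquad1+\chi^2(\mathbb P_u,\mathbb P_v)\le3\exp\big(C_1nN^{-(2\nu+2\delta+1)}\big),\tag{8}$$
*in each of the following situations:*

(A) *$v=-u$;*

(B) *$\nu\ge\nu_2$ and $v=0$;*

(C) *condition* (b) *of Theorem 4 holds and $v\in\mathcal B(\nu')$;*

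(D) *$v=0$.*

*In* (A)–(C), *$\mathbb P_u$ and $\mathbb P_v$ are the laws of the whole sample. In* (D) *they are the laws of $\bar Y$.*

### 5.2 On the choice of the block length

For rule 2, the block length is
$$L_j\asymp\big(n2^{-2\delta j}(\log n)^2\big)^{1/(2\delta-1)}.$$
It is a power of $n$ and depends on the level. Up to logarithms, it is the shortest length for which (5) detects one coefficient of the size of the noise. At $j=j(\nu)$ it equals $N^{\kappa(\nu)}$, again up to logarithms.

The same number appears in the lower bound. There, the spectrum of a bump is cut into $N^{\kappa(\nu)}$ separated bands whose signs are changed. This spreads the bump over a whole block, without a detectable change in its second moments. That is why both bounds lead to condition (2). Fourth moments detect the spreading when $\nu<\nu_4$.

Rule $\infty$ estimates a matrix of size of order $N$ in operator norm, and loses a factor $\sqrt N$ in comparison with rule 4. This loss is the origin of the gap between $\nu_\infty$ and $\nu_4$. We do not know whether it is necessary.

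## 6 Proofs

### 6.1 Deviation bounds

We use the following two published results. In Lemmas 1 to 4, $\|\cdot\|_{L^h}$ is the norm of a random variable.

**Lemma 1 (Pinelis 1994)** *Let $X_1,\dots,X_n$ be i.i.d. centered variables in a Hilbert space. For $h\ge2$, and with an absolute constant $C$,*
$$\Big\|\sum_mX_m\Big\|_{L^h}\le C\big(\sqrt{hn}\,\|X_1\|_{L^2}+h\,n^{1/h}\|X_1\|_{L^h}\big).$$
*If $\|X_1\|\le b$ almost surely, then $\mathbb P(\|n^{-1}\sum_mX_m\|\ge x)\le2e^{-nx^2/(2b^2)}$.*

**Lemma 2 (see Janson 1997, Chapter 5)** *If $X$ is a polynomial of degree at most four in Gaussian variables, then $\|X\|_{L^h}\le Ch^2\|X\|_{L^2}$ for $h\ge2$, with an absolute constant $C$.*

The next two lemmas control our linear and polynomial statistics.

**Lemma 3** *Let $\Lambda\subset I_j$ be fixed, $\alpha=|\Lambda|/N$ and $\xi=\hat f_{j,\Lambda}(t_0)-\mathbb E\hat f_{j,\Lambda}(t_0)$. There is $c_0>0$, depending only on $g$, such that*
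$$\mathbb P(|\xi|>x\sigma_j\sqrt\alpha)\le C\exp\Big(-\frac{c_0x^2}{\epsilon^2+\|f_j\|_2^2}\Big),\qquad x>0.$$

*Proof.* The part of $\xi$ due to the white noise is Gaussian, with variance at most $C\epsilon^2|\Lambda|N^{2\delta}/n=C\epsilon^2\alpha\sigma_j^2$. The part due to the shifts is an average of $n-n_1$ i.i.d. centered variables. They are bounded by
$$2\sum_{\ell\in\Lambda}\varphi(\ell/N)|\theta_\ell/\gamma_\ell|\le CN^\delta|\Lambda|^{1/2}\|f_j\|_2=C\sigma_j\sqrt{n\alpha}\,\|f_j\|_2.$$
In both bounds $C$ depends only on $g$. The second part of Lemma 1 concludes. $\square$

**Lemma 4** *Let $f\in\mathcal B(\nu)$, let $\hat\Pi$ be as in (5), and put $S^2=\sum_{\boldsymbol\ell}|A_{\boldsymbol\ell}/\gamma_{\langle\boldsymbol\ell\rangle}|^2$. If $\log n\le h\le n^{1/5}$, then*
$$\|\hat\Pi-\Pi\|_{L^h}\le CS\sqrt{h/n}.$$

*Proof.* Let $X$ be the first summand in (5), and condition on $\tau_1$. Then $c_1=\mu+\epsilon z$, where the Euclidean norm of $\mu$ is at most $\|f\|_2\le C$.

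Wick polynomials obey the binomial formula. Thus $X$ is a sum of $2^q$ terms, indexed by the subsets $E\subset\{1,\dots,q\}$ of the factors that carry the noise. Each term has the form $\sum A'_{\boldsymbol\ell_E}H_{\boldsymbol\ell_E}(\epsilon z)$. By the Cauchy–Schwarz inequality, $\sum|A'_{\boldsymbol\ell_E}|^2\le S^2\|f\|_2^{2(q-|E|)}$. By the orthogonality of Wick products, the second moment of this term is at most $|E|!\,\epsilon^{2|E|}\sum|A'_{\boldsymbol\ell_E}|^2$.

Hence $\mathbb E(|X|^2\mid\tau_1)\le CS^2$. Applying Lemma 2 conditionally gives $\|X\|_{L^h}\le Ch^2S$. Lemma 1 now yields the bound $CS(\sqrt{h/n}+h^3n^{1/h}/n)$. Finally, $n^{1/h}\le\exp(1)$ and $h^3/n\le\sqrt{h/n}$. $\square$

### 6.2 Proof of Proposition 1

Note that $\sigma_j\le1$ for $j\le j(0)$, and that $\|f_j\|_2\le\|f_j\|_\infty\le CN^{-\nu}$ by (4). The first claim follows from Lemma 3.

*Hard thresholding.* Let $\hat x=x+\xi$ and $T>0$. Then
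$$\big|\hat x\mathbf 1\{|\hat x|>T\}-x\big|\le3\min(|x|,T)+3|\xi|\mathbf 1\{|\xi|>T/2\}.\tag{9}$$
Indeed, the left side is always at most $\max(|\xi|,\min(|x|,T+|\xi|))$, and it equals $|x|$ when $|x|$ and $|\xi|$ are both at most $T/2$.

Take $T=\lambda\sigma_j\sqrt{\log n}$. Since $N\ge\log n$, we have $\|f_j\|_2\le\epsilon$ for $n$ large. Lemma 3 then gives $\mathbb P(|\xi|>T/2)\le Cn^{-4}$ for a suitable $\lambda=\lambda(g,\epsilon)$. So the last term of (9) has $L^2$ norm at most $C/n$. This proves (i).

For the other rules we exhibit an event $\mathcal A$, determined by the first $n_1$ curves, with $\mathbb P(\mathcal A^c)\le n^{-3}$. Given these curves, $\Lambda$ is fixed and Lemma 3 applies. The conditional mean squared error is always at most $Cn$, because $\sum_\ell\varphi(\ell/N)|\theta_\ell|\le C\sqrt N$. Hence $\mathcal A^c$ contributes at most $C/n$ to $\Delta_j$. It remains to bound the conditional root mean squared error on $\mathcal A$.

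*Rules 2 and 4.* The coefficients of the polynomial $\mathcal E_j(t_0)$ satisfy $|A_{\boldsymbol\ell}|\le N\sigma_j^{-q}/Q$, and vanish unless $|\langle\boldsymbol\ell\rangle|<Q$. At most $(2N)^{q-1}$ indices share a given value of $\langle\boldsymbol\ell\rangle$. Therefore
$$\frac{S^2}n\le\frac{CN^{q+1}Q^{2\delta-1}}{n\,\sigma_j^{2q}}=CQ^{2\delta-1}n^{q-1}N^{1-2q\delta}\le\frac C{(\log n)^2}.$$
Let $\mathcal A=\{|\hat{\mathcal E}_j(t_0)-\mathcal E_j(t_0)|\le1/2\}$. Lemma 4 with $h=\log n$ and Markov's inequality give $\mathbb P(\mathcal A^c)\le(C/\sqrt{\log n})^{\log n}\le n^{-3}$.

The polynomial $\chi_Q(\cdot-t_0)|f_j|^q$ has degree less than $4N$. So (3) gives
$$|f_j(t_0)|^q\le8\sigma_j^q\,\mathcal E_j(t_0).$$
On $\mathcal A$, if the level is discarded then $\mathcal E_j(t_0)\le3/2$. The error $|f_j(t_0)|$ is then at most $C\min(\sigma_j,N^{-\nu})$.

In the other direction, we claim that
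$$\sigma_j^q\,\mathcal E_j(t_0)\le CN^{-q\nu}L_j^{(1-q/p)_+}.$$
For $p\le q$ this follows from $\chi_Q\le1$ and (4). For $p>q$, Hölder's inequality bounds the left side by $N\|f_j\|_p^q\,Q^{-(1-q/p)}$, which gives the claim.

On $\mathcal A$, if the level is kept then $\mathcal E_j(t_0)\ge1/2$, and so $\sigma_j\le CN^{-\nu}L_j^{(1/q-1/p)_+}$. The error is then at most $C\sigma_j$. This proves (iii), and (ii) for $q\in\{2,4\}$.

*Rule $\infty$: the event $\mathcal A$.* An admissible level $j\le j(0)$ satisfies $N^{8\delta-2}>n^3\ge N^{6\delta+3}$. Hence $\delta>5/2$ and $n^{3/(8\delta-2)}\le N\le n^{1/6}$. Let
$$\mathcal A=\Big\{\max_{\ell\in I_j}|\hat V_\ell-V_\ell|\le\zeta^2/2\Big\}\cap\big\{\|\hat G-G\|_{\mathrm{op}}\le\zeta^3\big\}.$$
All monomials in $V_\ell$ and $G_{\ell\ell'}$ have $\langle\boldsymbol\ell\rangle=0$, and $\gamma_0=1$.

For $V_\ell$ we have
$$S/\sqrt n\le n^{1/2}N^{1-2\delta}\le N^{2(1-\delta)/3}\le N^{-1}.$$
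Lemma 4 with $h=\log n$ and a union bound show that the first event in $\mathcal A$ fails with probability $o(n^{-3})$.

For unit vectors $w,w'\in\mathbb C^{I_j}$, the polynomial $w^*Gw'$ has
$$S^2\le2N\cdot N^{-4}(N/\sigma_j)^8=2n^4N^{1-8\delta}.$$
Lemma 4 with $h=N$ and admissibility give $\|w^*(\hat G-G)w'\|_{L^N}\le C(\log n)^{-7}$. The operator norm is at most twice the maximum over $w,w'$ in a $1/4$-net of the unit sphere, and there is such a net with at most $9^{4N}$ points. Thus
$$\mathbb P(\|\hat G-G\|_{\mathrm{op}}>\zeta^3)\le9^{8N}(C/\log n)^N=o(n^{-3}).$$

*Rule $\infty$: the meaning of $\hat\Phi$.* Suppose that $\Lambda\neq\emptyset$. Let $F=|f_j|^2/\sigma_j^2$, and let $\mathbf T$ be the Toeplitz matrix with entries
$$\mathbf T_{\ell\ell'}=\int_0^1F(x)\,e((\ell'-\ell)x)\,dx,\qquad\ell,\ell'\in\Lambda.$$
Then $G_{\ell\ell'}=\bar y_\ell\mathbf T_{\ell\ell'}y_{\ell'}$ and
$$w^*\mathbf Tw=\int_0^1F(x)\Big|\sum_{\ell\in\Lambda}w_\ell\,e(\ell x)\Big|^2dx.$$
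The norm $\Phi=\|\mathbf T\|_{\mathrm{op}}$ satisfies
$$\alpha\|F\|_\infty/6\le\Phi\le\|F\|_\infty.\tag{10}$$
The upper bound is Parseval's identity. For the lower bound, take $w_\ell=|\Lambda|^{-1/2}e(-\ell x_1)$, where $x_1$ maximizes $F$. The integrand then has degree less than $3N$ and equals $|\Lambda|\,\|F\|_\infty$ at $x_1$, so (3) applies.

On $\mathcal A$ we have $|y_\ell|^2/\hat V_\ell\in[1/2,3/2]$ and $\hat V_\ell\ge\zeta^2$ for all $\ell\in\Lambda$. It follows that
$$\Phi/2-\zeta\le\hat\Phi\le3\Phi/2+\zeta.\tag{11}$$

*Rule $\infty$: the error.* On $\mathcal A$ we have $|y_\ell|^2\le3\zeta^2/2$ for $\ell\notin\Lambda$. So the conditional bias of $\hat f_{j,\Lambda}(t_0)$, as an estimator of $f_j(t_0)$, is at most $3\zeta\sigma_j$. There are three cases.

- If $\alpha>\zeta$ and $\hat\Phi\ge2\alpha$, then (10) and (11) give $\alpha\le\frac32\|f_j\|_\infty^2/\sigma_j^2$. Also $\alpha\le2$ and $\zeta\le\sqrt\alpha$. By Lemma 3 the error is at most $C\sigma_j\sqrt\alpha\le C\min(\sigma_j,\|f_j\|_\infty)$.
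- If $\alpha>\zeta$ and $\hat\Phi<2\alpha$, then $\Phi\le6\alpha$ by (11), and so $\|F\|_\infty\le36$ by (10). The error is $|f_j(t_0)|\le\min(6\sigma_j,\|f_j\|_\infty)$.
- If $\alpha\le\zeta$, apply (9) with $T=\sigma_j$. By Lemma 3 and the bias bound, the deviation exceeds $\sigma_j/2$ with conditional probability at most $Ce^{-c/\zeta}\le n^{-4}$. The error is at most $3\min(\sigma_j,\|f_j\|_\infty)+C/n$.

Since $\|f_j\|_\infty\le CN^{-\nu}$, this proves (ii) for $q=\infty$. $\square$

### 6.3 Proof of Proposition 2

Let $P_u$ be the law of a single curve with pattern $u$. In this subsection, $u_\ell$ and $v_\ell$ denote Fourier coefficients. For $h\ge1$ put
$$D_h^2=\sum_{\ell_1,\dots,\ell_h\in\mathbb Z}|\gamma_{\ell_1+\dots+\ell_h}|^2\,\big|u_{\ell_1}\cdots u_{\ell_h}-v_{\ell_1}\cdots v_{\ell_h}\big|^2.$$

**Lemma 5** *For real $u,v\in L^2([0,1])$,*
$$\chi^2(P_u,P_v)\le e^{3\|v\|_2^2/\epsilon^2}\sum_{h\ge1}\frac{(2/\epsilon^2)^h}{h!}D_h^2.$$

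*Proof.* By scaling we may take $\epsilon=1$. Write $u^\tau=u(\cdot-\tau)$ and $w=\mathbb Ev^\tau$, so that $\|w\|_2\le\|v\|_2$. By Parseval's identity, $D_h$ is the norm of $\mathbb E(u^\tau)^{\otimes h}-\mathbb E(v^\tau)^{\otimes h}$.

Let $\mu$ be the law of $dY=w\,dt+dW$. The density of $P_u$ with respect to $\mu$ is
$$Z_u=\mathbb E_\tau\exp\Big(\int(u^\tau-w)\,dW-\|u^\tau-w\|_2^2/2\Big).$$
Jensen's inequality gives $Z_v\ge e^{-\|v\|_2^2/2}$. For independent shifts $\tau,\tau'$ we have $\int Z_uZ_v\,d\mu=\mathbb E\exp\langle u^\tau-w,v^{\tau'}-w\rangle$, and similarly for $Z_u^2$ and $Z_v^2$. Expanding the exponentials,
$$\chi^2(P_u,P_v)\le e^{\|v\|_2^2/2}\sum_{h\ge1}\frac1{h!}\big\|\mathbb E(u^\tau-w)^{\otimes h}-\mathbb E(v^\tau-w)^{\otimes h}\big\|^2.$$
The $h$-th norm is at most $\sum_{i=1}^h\binom hi\|w\|_2^{h-i}D_i$. Its square is therefore at most $2^h\sum_{i=1}^h\binom hi\|w\|_2^{2(h-i)}D_i^2$. Summing over $h$ gives $e^{2\|w\|_2^2}\sum_i2^iD_i^2/i!$, and the lemma follows. $\square$

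*The function $u$.* Fix an integer $d\ge16\delta+8$. Write $N=KQ$, with $K$ and $Q$ powers of two. Let $a=a_0N^{-\nu}$ with $a_0\le1$, and put $\rho=a/\sqrt N$, so that $\rho^2\le N^{-2\nu-1}$. Define
$$u(t)=a\cos(2\pi dNt)\,\chi_Q(t)\,\chi_K(4Qt).$$
Its nonzero Fourier coefficients are
$$u_{\pm(dN+4Qk+l)}=\frac a{2N}\Big(1-\frac{|k|}K\Big)\Big(1-\frac{|l|}Q\Big),\qquad|k|<K,\quad|l|<Q.$$
We call $k$ the band of such a frequency. All these frequencies lie within $4N$ of $\pm dN$.

The envelope $\chi_Q(t)\chi_K(4Qt)$ takes values in $[0,1]$ and has integral $1/N$. Hence
$$u(0)=a,\qquad\|u\|_p\le aN^{-1/p},\qquad\|u\|_2\le\rho,\qquad|u_\ell|\le\rho/\sqrt N.$$
A function with this spectrum has a bounded number of nonzero levels, all with $2^j\asymp N$. Its $B^s_{p,r}$ norm is thus at most $CN^s$ times its $L^p$ norm. So $u\in\mathcal B(\nu)$ if $a_0$ is small enough.

*General bounds for $D_h$.* In all cases we shall have $|v_\ell|\le|u_\ell|$. Fix the sum of the $h$ indices, and bound the last factor by $\rho/\sqrt N$. The terms of $D_h^2$ with $|\ell_1+\dots+\ell_h|\ge x$ then add up to at most
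$$4\rho^{2h}N^{-1}\sum_{|k|\ge x}|\gamma_k|^2\le C\rho^{2h}N^{-1}(1+x)^{1-2\delta}.\tag{12}$$
Taking $x=0$ gives
$$D_h^2\le C\rho^{2h}/N,\qquad h\ge1.\tag{13}$$
If $h\le d/8$ is odd, any sum of $h$ frequencies of $u$ has modulus at least $dN-4hN\ge N$. So (12) gives
$$D_h^2\le C\rho^2N^{-2\delta}.\tag{14}$$
This covers $h=1$ and $h=3$ in particular.

In cases (A) to (C) we show that (14) holds for all $h$, with a constant independent of $h$. Lemma 5 then gives $\chi^2(P_u,P_v)\le C_1N^{-(2\nu+2\delta+1)}$, and the second inequality of (8) follows by independence of the curves.

*Case* (A). Take $K=1$ and $v=-u$. Then $D_h=0$ for even $h$. For $h>d/8>2\delta$, (13) and $\rho^2\le1/N$ give $D_h^2\le C\rho^2N^{-h}$, which implies (14).

*Case* (B). Take $K=1$ and $v=0$. For $h\ge2$, (13) gives $D_h^2\le C\rho^2N^{-2\nu-2}$. This implies (14) because $\nu\ge\delta-1$.

*Case* (C). Here $\kappa=\kappa(\nu)<1$. Let $K$ be the largest power of two not exceeding $N^\kappa$. The Rudin–Shapiro construction (Rudin 1959) gives signs $\omega_k$, $-K\le k<K$, such that $\omega(t)=\sum_k\omega_ke(kt)$ satisfies $\|\omega\|_\infty\le2\sqrt K$.

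Let $v$ be obtained from $u$ by multiplying the coefficients in band $k$ by $\omega_k$. Explicitly,
$$v(t)=a\,\mathrm{Re}\big[e(dNt)\,\chi_Q(t)\,(\chi_K*\omega)(4Qt)\big].$$
Since $\|\chi_K*\omega\|_\infty\le2K^{-1/2}$, we have $|v(0)|\le a/2$ for $N$ large, and
$$\|v\|_p\le2aK^{-1/2}Q^{-1/p}=2a_0N^{-\nu-1/p}K^{-(1/2-1/p)}\le Ca_0N^{-\nu'-1/p}.$$
The last inequality holds because (2) fails. So $v\in\mathcal B(\nu')$ if $a_0$ is small enough.

For $h\ge4$, (13) gives $D_h^2\le C\rho^2N^{-6\nu-4}$. This implies (14) because $\nu\ge(\delta-2)/3$.

It remains to treat $h=2$. If two frequencies $\ell_1,\ell_2$ of $u$ satisfy $|\ell_1+\ell_2|<Q$, then they have opposite signs and belong to the same band $k$. Their term vanishes, since $\omega_k^2=1$. By (12) with $x=Q$,
$$D_2^2\le C\rho^4N^{-1}Q^{1-2\delta}=C\rho^2N^{-2\delta}\cdot\rho^2K^{2\delta-1}.$$
The definition of $\kappa$ gives $\rho^2K^{2\delta-1}\le1$. Hence (14) holds.

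*Case* (D). Take $K=1$ and $v=0$, and put $U=n^{-1}\sum_mu(\cdot-\tau_m)$. Given the shifts, $\bar Y$ has drift $U$ and noise level $\epsilon/\sqrt n$. By convexity of the $\chi^2$ divergence, and since $\|\mathbb EU\|_2=D_1$,
$$1+\chi^2(\mathbb P_u,\mathbb P_0)\le\mathbb E\,e^{n\|U\|_2^2/\epsilon^2}\le e^{2nD_1^2/\epsilon^2}\,\mathbb E\,e^{2n\|U-\mathbb EU\|_2^2/\epsilon^2}.$$
Lemma 1 gives $\mathbb P(\|U-\mathbb EU\|_2\ge x)\le2e^{-nx^2/(8\rho^2)}$. So the last expectation is at most $3$ once $\rho^2\le\epsilon^2/32$. The bound (14) for $h=1$ completes the proof. $\square$

### 6.4 Proofs of the theorems

By Minkowski's inequality and (4), the estimator (7) satisfies
$$R(\hat f,\nu)^{1/2}\le Cn^{-1/2}+2\sup_{f\in\mathcal B(\nu)}\sum_{j\le J_2}\Delta_j+C2^{-J_2\nu}.\tag{15}$$
Summing geometric series gives
$$\sum_j\min(\sigma_j,2^{-j\nu})\le C\psi_n(\nu)^{1/2},\qquad\sum_j\min(\sigma_j\sqrt{\log n},2^{-j\nu})\le C\psi_n^*(\nu)^{1/2}.\tag{16}$$
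The terms $C/n$ in Proposition 1 add up to $O(\log n/n)$, which is negligible. For the lower bounds we may take $t_0=0$, since the model and the balls are invariant under translation.

*Proof of Theorem 1.* For the upper bound, take $J_0=J_2=j(\nu)$ in (15). For the lower bound, use Proposition 2(A) with the smallest power of two $N$ such that $C_1nN^{-(2\nu+2\delta+1)}\le1$. The $\chi^2$ divergence is then bounded, and $|u(0)-v(0)|^2\ge c\,\psi_n(\nu)$. The two-point bound (Tsybakov 2009, Theorem 2.2) concludes. $\square$

*Proof of Theorem 2.* In (15), the levels $j\le J_0$ contribute at most $C(\log n)^{\delta+1/2}n^{-1/2}$, and the last term is of order $n^{-\nu/(2\delta+1)}$. Both are $O(\psi_n(\nu)^{1/2})$. By Proposition 1(ii) and (16), so is the contribution of the levels treated by rule $q$.

By Proposition 1(i), the levels treated by hard thresholding contribute at most $C\psi_n^*(\nu)^{1/2}$. If $\nu<\nu_q$, we use (6) instead and bound their contribution by
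$$C\sigma_{J^{(q)}}\sqrt{\log n}\le\psi_n(\nu_q)^{1/2}(\log n)^C=o(\psi_n(\nu)^{1/2}).\qquad\square$$

*Proof of Theorem 3.* First choose $q\ge p$, and modify $\hat f^{(q)}$ by taking $J_0=j(\nu')$. On $\mathcal B(\nu')$, Proposition 1 gives $\Delta_j\le C\sigma_j$ for $j\le J_0$, and $\Delta_j\le C2^{-j\nu'}+C/n$ for $j>J_0$. Hence $R(\hat f,\nu')\le C\psi_n(\nu')$.

On $\mathcal B(\nu)$, the levels $j\le J_0$ contribute at most $C\psi_n(\nu')^{1/2}\le C\psi_n(\nu)^{1/2}$. The other levels are handled as in Theorem 2. This proves the first claim (take $q=\infty$) and case (i).

In case (ii), choose $\bar\nu\in(\nu,\nu_2)$ so close to $\nu$ that $\nu'-\bar\nu>(1/2-1/p)\kappa(\bar\nu)$. Use rule 2 with
$$J_0=j(\nu'),\qquad J_1=j(\bar\nu),\qquad J_2=j(\nu).$$
Since $\bar\nu<\nu_2$, (6) shows that $J_1\ge J^{(2)}$ for $n$ large.

On $\mathcal B(\nu)$, Proposition 1 gives
$$\sum_{j\le J_2}\Delta_j\le C\sigma_{J_1}\sqrt{\log n}+C\sigma_{J_2}+C\log n/n\le C\psi_n(\nu)^{1/2},$$
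because $\bar\nu>\nu$. By (15), $R(\hat f,\nu)\le C\psi_n(\nu)$.

Now consider $\mathcal B(\nu')$. At the level $j=J_1$ we have $\sigma_j\asymp2^{-j\bar\nu}$ and $L_j\asymp2^{j\kappa(\bar\nu)}(\log n)^{2/(2\delta-1)}$. By the choice of $\bar\nu$,
$$2^{-j\nu'}L_j^{1/2-1/p}/\sigma_j\longrightarrow0.$$
This ratio decreases with $j$. So the indicator in Proposition 1(iii) vanishes for all $J_1\le j\le J_2$ when $n$ is large. Thus $\Delta_j\le C2^{-j\nu'}+C/n$ for all $j>J_0$, and (15) gives $R(\hat f,\nu')\le C\psi_n(\nu')$. $\square$

*Proof of Theorem 4.* Under (a), (b) and (c), take $u$ and $v$ from cases (B), (C) and (D) of Proposition 2 respectively. In each case $u\in\mathcal B(\nu)$ and $v\in\mathcal B(\nu')$. Let $N$ be the smallest power of two such that $C_1nN^{-(2\nu+2\delta+1)}\le(\eta/2)\log n$. Then $a=a_0N^{-\nu}$ satisfies $a^2\asymp\psi_n^*(\nu)$, and
$$1+\chi^2(\mathbb P_u,\mathbb P_v)\le3n^{\eta/2}.$$

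Let $\mathcal D=\{|\hat f(0)-v(0)|\ge a/4\}$. The hypothesis on $R(\hat f,\nu')$ and Markov's inequality give
$$\mathbb P_v(\mathcal D)\le16n^{-\eta}\psi_n(\nu)/a^2\le Cn^{-\eta}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P_u(\mathcal D)\le\big(3n^{\eta/2}\,\mathbb P_v(\mathcal D)\big)^{1/2}\le Cn^{-\eta/4}.$$
Outside $\mathcal D$, (8) gives $|\hat f(0)-u(0)|\ge a/4$. Therefore $R(\hat f,\nu)\ge a^2/32\ge c\,\psi_n^*(\nu)$ for $n$ large. $\square$
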